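# How Reproducible Can Noise Be Made by Choosing the Split?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal component is often accepted as real when it reappears in both halves of a sample. We ask how well the halves can agree when the split is chosen after seeing the data. For white noise with $p/n\to c$, we prove that asymptotically no split gives the leading eigenvectors an inner product above $2/(2\sqrt2+\sqrt c)$. For Gaussian data and small $c$, the best split misses this ceiling by $e^{-\Theta(1/c)}$. When $p\ll n\ll p^2$, the best inner product converges to exactly $1/\sqrt2$, and a nearly optimal split can be found in polynomial time. When $n\gg p^2$, it converges to $1$. With a spike, we find the exact limit for $p\ll n\ll p^2$, and its transition is at the full-sample detection threshold. Finally, one strong spike allows any fixed number of noise components to be made almost perfectly reproducible.

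## 1 Introduction

Principal component analysis requires a decision about which components to keep. One long-standing rule divides the observations in two and retains the directions found in both halves (Everett, 1983). Li, Zeng, Li and Li (2026) developed a high-dimensional version, the Eigenvector-based Spike-Count (ESC) estimator. It averages the absolute inner products of corresponding half-sample eigenvectors over a fixed number $m$ of random splits. It is consistent because these inner products vanish for noise directions. Chandak and Yun (2026) obtained the limiting alignment of independent sample subspaces, and showed that splitting raises the signal strength needed for recovery.

Both analyses require the halves to be independent. Independence is lost when an analyst reports the most favorable of many splits, or when the observations were sorted or matched before being divided. Sensitivity to the split is familiar in regression (Meinshausen, Meier and Bühlmann, 2009), and maximizing over splits of test items is classical in psychometrics (Guttman, 1945). To our knowledge, the maximum of the eigenvector statistic has not been studied.

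A counting argument suggests that any level of agreement can be manufactured. For Gaussian noise, one split has inner product above $x$ with probability roughly $(1-x^2)^{p/2}$, and there are roughly $2^n$ splits. This gives the upper bound $(1-4^{-n/p})^{1/2}$, which tends rapidly to one as $n/p$ grows. We show that the two eigenvectors in fact stay $45^\circ$ apart as long as $n=o(p^2)$.

The closest mathematical work concerns random discrepancy. Aubin, Perkins and Zdeborová (2019) and Turner, Meka and Rigollet (2020) balance Gaussian vectors to exponential accuracy. Kunisky and Zhang (2023) and Maillard (2024) identify $n\asymp p^2$ as the scale at which a choice of signs can shrink the norm of a sum of Gaussian matrices. Both effects appear here. Our problem also requires controlling eigenvectors, with exponential accuracy on two rows of a matrix and a nearly optimal norm on the rest.

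**Contributions.** There are three main results.

1. We prove a ceiling on the inner product that holds simultaneously for all splits, at every aspect ratio and under a fourth-moment condition.
2. For Gaussian data with small $p/n$, we show that the best of $m$ random splits misses the ceiling by $m^{-\Theta(1/p)}$. For $p\ll n\ll p^2$ we obtain the exact optimum at every spike strength, with an efficient construction.
3. We show that the ceiling disappears when $n\gg p^2$, and when a strong spike is present.

Section 2 defines the problem, and Section 3 derives the ceiling and the construction. Section 4 states the theorems, which are proved in Appendix A.

## 2 Model Setup for Split Samples

Let $X=\Sigma^{1/2}Z$ be a $p\times n$ data matrix with $n=2h$. Put $c_n=p/n$ and $S=XX^\top/n$. A *split* is a vector $\sigma\in\{\pm1\}^n$ with zero sum. With $D_\sigma=\operatorname{diag}(\sigma)$, the half-sample covariance matrices are
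$$S_\sigma^\pm=\tfrac1nX(\mathrm{Id}\pm D_\sigma)X^\top .$$

**Definition 1 (Split-half overlap).** Let $v_j^\pm$ be a unit eigenvector for the $j$th largest eigenvalue of $S_\sigma^\pm$. The $j$th overlap is $I_j(\sigma)=|\langle v_j^+,v_j^-\rangle|$.

Our targets are
$$M=\max_\sigma I_1(\sigma),\qquad M_m=\max_{i\le m}I_1(\sigma_i),$$
where $\sigma_1,\dots,\sigma_m$ are i.i.d. uniform splits, independent of $X$.

We take $\Sigma=\mathrm{Id}+\theta\sqrt{c_n}\,uu^\top$, with $|u|=1$ and $\theta\ge0$ fixed. Eigenvalues are measured on the scale $\tilde\lambda=(\lambda-1-c_n)/\sqrt{c_n}$, and matrices are normalized in the same way. For $c=\lim c_n$, define
$$
b=2\sqrt2+\sqrt c,\qquad
\tau=\begin{cases}2,&\theta\le1,\\ \theta+1/\theta,&\theta>1,\end{cases}\qquad
\rho=\rho(c,\theta)=\frac{\tau+2}{2\max(b,\tau)-\tau+2}.
\tag{1}
$$
On this scale the nonzero spectrum of $S$ extends from $-2$ to $\tau$, and $b$ is the upper bulk edge of a half sample. For pure noise, $\rho=2/(2\sqrt2+\sqrt c)$.

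## 3 Methodology

### 3.1 A threshold for arbitrary splits

Let $v^\pm$ be unit eigenvectors of $S_\sigma^\pm$ with positive eigenvalues $\lambda^\pm$, and put $\bar\lambda=(\lambda^++\lambda^-)/2$. Since $S=(S_\sigma^++S_\sigma^-)/2$,
$$\langle v^+,Sv^-\rangle=\bar\lambda\,\langle v^+,v^-\rangle .$$
Let $[\mu-R,\mu+R]$ be the smallest interval containing the nonzero eigenvalues of $S$. Both vectors lie in the range of $S$, so for $\bar\lambda>\mu$,
$$(\bar\lambda-\mu)\,|\langle v^+,v^-\rangle|\le|(S-\mu)v^+|\le R. \tag{2}$$
This is a form of Wielandt's inequality (Horn and Johnson, 1985, §7.4). A half sample overestimates the top variance by more than the full sample does, and by (2) the two halves cannot do so in the same direction.

This leads to a rule: declare a spike when $I_1(\sigma)>\rho(c_n,0)+\varepsilon$, however $\sigma$ was obtained.

### 3.2 Construction of a favorable split

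For $p<n$, write the singular value decomposition as $X=\sqrt n\,U\Lambda^{1/2}Y$, with random signs for the singular vectors. Order $\Lambda$ as $(\lambda_1,\lambda_p,\lambda_2,\dots,\lambda_{p-1})$. Then
$$U^\top S_\sigma^\pm U=\Lambda^{1/2}(\mathrm{Id}\pm T_\sigma)\Lambda^{1/2},\qquad T_\sigma=YD_\sigma Y^\top. \tag{3}$$
For Gaussian data, $Y$ is uniform among $p\times n$ matrices with orthonormal rows and is independent of $\Lambda$.

Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and let $T'_\sigma$ be $T_\sigma$ without its first two rows and columns. We seek a split with $T_\sigma\approx t\sqrt{c_n}J\oplus T_\sigma'$. For a margin $\delta\in(0,1]$, the value $t>0$ is defined by
$$\lambda_*=\max(b,\tau)+\delta,\qquad t^2=\frac{(\lambda_*-\tau)(\lambda_*+2)}{(1+c+\tau\sqrt c)(1-\sqrt c)^2}. \tag{4}$$

**Example.** Take pure noise, $c=0$ and $\delta\downarrow0$. The normalized half-sample matrices have leading blocks $\begin{pmatrix}2&\pm2\\ \pm2&-2\end{pmatrix}$. Their top eigenvalue is $2\sqrt2$, which just reaches the bulk edge. Their top eigenvectors $(\cos\frac\pi8,\pm\sin\frac\pi8)$ are $45^\circ$ apart.

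To steer $T_\sigma$, we pair the observations and bias the assignment within each pair. For vectors $z_1,z_2,\dots$, put $A_i=z_{2i-1}z_{2i-1}^\top-z_{2i}z_{2i}^\top$. Let $B=\sum_l\beta_lv_lv_l^\top$ be a spectral decomposition with nuclear norm $\|B\|_*\le1/2$. *Orienting pair $i$ toward $B$* means setting $(\sigma_{2i-1},\sigma_{2i})=(\omega_i,-\omega_i)$, where the $\omega_i$ are conditionally independent signs with means
$$\bar\omega_i=\frac\pi2\sum_l\beta_l\operatorname{sign}(v_l^\top A_iv_l).$$

**Algorithm 1 (A nearly optimal split when $p\ll n$).**

**Step 1.** Draw an independent Wishart matrix $V\sim W_p(n,\mathrm{Id})$. Form the $A_i$ from the columns of $V^{1/2}Y$.

**Step 2.** Let $k=\lceil c_n^{1/3}h\rceil$ and set $\omega_i=1$ for $i\le h-k$. Compute $E=n^{-1}\sum_{i\le h-k}A_i$, and let $E'$ be its lower $(p-2)\times(p-2)$ block.

**Step 3.** Orient the last $k$ pairs toward $B=(h/k)\{(t\sqrt{c_n}J\oplus E')-E\}$. If $\|B\|_*>1/2$, use $B=0$ instead.

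## 4 Asymptotic Properties

### 4.1 Preliminaries

**Assumption 1.** The entries of $Z$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment, and $\Sigma$ is as in Section 2.

**Assumption 2.** We have $p\to\infty$, $c_n\to c\in[0,\infty)$ and $n=o(p^2)$. If $c=0$, the entries are Gaussian.

**Assumption 3.** The entries are Gaussian and $c\le c_0$, where $c_0>0$ is a sufficiently small constant depending only on $\theta$.

**Remark 1.** The condition $n=o(p^2)$ is automatic in the proportional regime $c>0$. Assumption 3 is needed only for sharpness.

### 4.2 The ceiling and its sharpness

**Theorem 1 (Ceiling).** Under Assumptions 1–2, for any positive integers $j_n=o(p)$,
$$\max_\sigma\max_{j\le j_n}I_j(\sigma)\le\rho(c,\theta)+o_P(1).$$

In particular, the rule of Section 3.1 has vanishing false-positive probability for every method of choosing the split.

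**Theorem 2 (Best of $m$ splits).** Suppose that Assumptions 1–3 hold, $m\le e^n$ and $p^{-1}\log m\to\alpha\in[0,\infty]$. For a constant $C$ depending only on $\theta$,
$$\rho-Ce^{-\alpha/C}-o_P(1)\le M_m\le\rho-C^{-1}e^{-C\alpha}+o_P(1).$$
The same bounds hold for $M$ with $\alpha=1/c$.

**Theorem 3 (Exact limits).** Let the data be Gaussian and $p\to\infty$.

(a) If $p\ll n\ll p^2$, then $M\to\rho(0,\theta)$ in probability. For pure noise the limit is $1/\sqrt2$. The output of Algorithm 1 satisfies $I_1(\sigma)\ge\rho(0,\theta)-\delta-o_P(1)$.

(b) If $n\gg p^2$ and $\Sigma=\mathrm{Id}$, then $M\to1$ in probability.

**Remark 2.** When $c=0$, the known spiked-eigenvector formulas (Bloemendal et al., 2016) give a random split the limiting overlap $(1-2/\theta^2)_+$. The table compares this with (1).

| $\theta$ | $\le1$ | $1.2$ | $\sqrt2$ | $2$ | $1+\sqrt2$ |
|---|---|---|---|---|---|
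| Random split | 0 | 0 | 0 | 0.500 | 0.657 |
| Best split | 0.707 | 0.717 | 0.745 | 0.873 | 1 |

The best-split overlap exceeds its null value for every $\theta>1$. It therefore has the same detection threshold as the largest full-sample eigenvalue, and recovers the factor $\sqrt2$ lost by random splitting.

### 4.3 The effect of a strong spike

**Theorem 4.** Fix $\nu>0$, $k\ge1$ and $\varepsilon>0$. There is $c_1>0$ with the following property. Suppose the data are Gaussian with $\Sigma=\mathrm{Id}+\nu uu^\top$, $p\to\infty$ and $p/n\le c_1$. Then, with probability tending to one, some split satisfies
$$\min_{j\le k}I_j(\sigma)\ge1-\varepsilon .$$

**Remark 3.** On this split ESC reports at least $k$ components, although there is one spike. Thus the pure-noise threshold is valid for deciding whether any spike exists, but cannot be used to count spikes on a selected split. None of this contradicts the consistency theorem of Li et al. (2026), which concerns random splits.

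## 5 Conclusion

Choosing the split can make noise look substantially reproducible, but when $n=o(p^2)$ only up to an explicit ceiling. The ceiling is exact for $p\ll n\ll p^2$ and exponentially accurate for small $c>0$.

We have not determined the exact limit of $M$ at fixed $c>0$, or in the window $n\asymp p^2$. For large $c$ the ceiling is not sharp, since the counting bound of Section 1 is then smaller. Lower bounds for non-Gaussian data also remain open.

## Appendix A. Proofs

### A.1 Notation and standard results

"Whp" means with probability tending to one. Positive constants $C,\kappa$ may change between lines and depend only on $\theta$ unless stated otherwise. We decrease $c_0$ finitely many times. Lipschitz constants refer to the Frobenius norm.

We use Gaussian concentration, Talagrand's convex concentration, and the Slepian, Sudakov–Fernique and Davis–Kahan inequalities (Vershynin, 2018). We also use four further facts.

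**(F1)** Under Assumptions 1–2, in probability, $\tilde\lambda_1(S)\to\tau$, $\tilde\lambda_2(S)\to2$, and the smallest nonzero eigenvalue, normalized, tends to $-2$. For $c<1$, the normalized empirical spectral distribution (ESD) converges to a law on $[-2,2]$ with positive density in the interior. For Gaussian white noise this also holds without $n=o(p^2)$. See Bai and Yin (1988, 1993), Baik and Silverstein (2006), Bloemendal et al. (2016), and (F2).

**(F2)** The singular values of a standard Gaussian $l\times k$ matrix, $l\ge k$, lie within $\sqrt k+x$ of $\sqrt l$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). If $l\ge2k\ge4$, then $P(s_{\min}\le\varepsilon\sqrt l)\le(C\varepsilon)^{l-k+1}$ (Chen and Dongarra, 2005).

**(F3)** Let $B_1,\dots,B_k$ be independent centered symmetric $d\times d$ matrices, with $\|v^\top B_iv\|_{\psi_1}\le1$ for all unit $v$. Bernstein's inequality on a $1/4$-net gives $\|\sum B_i\|\le C\{\sqrt{k(d+x)}+d+x\}$ with probability at least $1-2e^{-x}$.

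**(F4)** For Gaussian data, a deterministic split and $0<c<1/2$, the ESD of $T_\sigma/\sqrt{c_n}$ converges to the density $\sqrt{(4(1-c)-x^2)_+}/\{2\pi(1-cx^2)\}$ (Wachter, 1980). The integral $g_c(z)$ of $(z-x)^{-1}$ against this density satisfies
$$g_c\big(1/w+(1-c)w\big)=\frac{w}{1-cw^2},\qquad 0<w<1 .$$
A 1-Lipschitz function of $Y$ deviates from its mean by more than $x$ with probability at most $2e^{-\kappa nx^2}$ (Ledoux, 2001).

### A.2 Auxiliary lemmas and their proofs

The first lemma combines the concentration argument of Guionnet and Zeitouni (2000) with a union bound.

**Lemma 1.** Under Assumptions 1–2, if $j_n=o(p)$, then $\min_{\sigma,\pm}\tilde\lambda_{j_n}(S_\sigma^\pm)\ge b-o_P(1)$.

*Proof.* Let $Z_+$ consist of the columns of $Z$ in one half. Since $\Sigma\succeq\mathrm{Id}$, the $j$th eigenvalue for that half is at least $s_j(Z_+)^2/h$. Fix $\varepsilon\in(0,1/2)$ and put
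$$N(Z_+)=\sum_j\min\Big\{1,\frac{\big(s_j(Z_+)-\sqrt h-(1-2\varepsilon)\sqrt p\big)_+}{\varepsilon\sqrt p}\Big\}.$$
The Marchenko–Pastur law, or the semicircle law when $c=0$, gives $EN\ge\gamma p$ eventually, for some $\gamma>0$.

The function $N$ is $1/\varepsilon$-Lipschitz. For Gaussian entries, therefore, $P(N<\gamma p/2)\le e^{-\gamma^2\varepsilon^2p^2/8}$. There are at most $2^n=e^{o(p^2)}$ halves, so whp $N\ge\gamma p/2$ for all of them.

For other entries we have $c>0$. Truncate the entries at a fixed level so large that the removed matrix has Frobenius norm at most $\varepsilon\gamma p/8$, both in mean and whp. This changes $EN$, and $N$ for every half, by at most $\gamma p/8$. Since $\min(1,x_+)=x_+-(x-1)_+$, the function $N$ is a difference of two convex $1/\varepsilon$-Lipschitz functions. Talagrand's inequality again gives a bound exponentially small in $p^2$, and the same conclusion follows.

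Thus whp every half has at least $\gamma p/2$ singular values above $\sqrt h+(1-2\varepsilon)\sqrt p$. Let $\varepsilon\downarrow0$. ∎

**Lemma 2.** Let $z_1,\dots,z_{2k}$ be i.i.d. $N(0,\mathrm{Id}_d)$, and orient the pairs toward a deterministic $B$. If $d+x\le k$, then with probability at least $1-4e^{-x}$,
$$\Big\|\frac1{2k}\sum_i\omega_iA_i-B\Big\|\le C\sqrt{\frac{d+x}k},\qquad
\Big\|\frac1{2k}\sum_i\bar\omega_iA_i-B\Big\|\le C\|B\|_*\sqrt{\frac{d+x}k}.$$

*Proof.* Let $g,g'$ be independent standard normals. For a unit vector $v$, symmetry gives
$$E[\operatorname{sign}(v^\top A_iv)A_i]=E|g^2-g'^2|\,vv^\top=(4/\pi)vv^\top .$$
Hence $E\omega_iA_i=E\bar\omega_iA_i=2B$. Apply (F3), using $|\bar\omega_i|\le\pi\|B\|_*/2$. ∎

**Lemma 3.** Suppose that Assumptions 1–3 hold.

(a) Let $G$ be standard Gaussian with $n$ columns and at most $p$ rows, and let $\sigma$ be deterministic. Whp, $\|GD_\sigma G^\top\|\le2.001\sqrt{np}+Cp$.

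(b) The ESD of $T'_\sigma/\sqrt{c_n}$ converges in probability to the law in (F4), uniformly over all splits. This includes $c=0$.

*Proof.* We may take $G$ to have $p$ rows. Let $G_\pm$ be its halves and put $G_{1,2}=(G_+\pm G_-)/\sqrt2$. Then $GD_\sigma G^\top=G_1G_2^\top+G_2G_1^\top$. The matrix $G_0=G_1G_2^\top(G_2G_2^\top)^{-1/2}$ is $p\times p$ standard Gaussian. By (F2), whp,
$$\|GD_\sigma G^\top-\sqrt h\,(G_0+G_0^\top)\|\le Cp .$$
Since $\|G_0+G_0^\top\|/\sqrt{2p}\to2$, part (a) follows. Representing $Y$ as $(GG^\top)^{-1/2}G$, the same display and the semicircle law extend the limit in (F4) to $c=0$.

For bounded 1-Lipschitz $\varphi$, the map $Y\mapsto p^{-1}\operatorname{tr}\varphi(T_\sigma/\sqrt{c_n})$ is $2/\sqrt{pc_n}$-Lipschitz. A deviation of size $\varepsilon$ therefore has probability at most $2e^{-\kappa\varepsilon^2p^2}$. A union bound over splits and eigenvalue interlacing prove (b). ∎

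**Lemma 4.** Suppose that Assumptions 1–3 hold. Fix $\delta\in(0,1]$ and $\zeta>0$, and define $t$ by (4). Let $\sigma,\sigma'$ be random splits such that $T'=T'_{\sigma'}$ is independent of $\Lambda$ and has an orthogonally invariant law. If, whp,
$$\|T'\|\le2.1\sqrt{c_n},\qquad\|T_\sigma-(t\sqrt{c_n}J\oplus T')\|\le\zeta\sqrt{c_n},$$
then $I_1(\sigma)\ge\rho-\delta-C\zeta/\delta-o_P(1)$.

*Proof.* First replace $T_\sigma$ in (3) by $t\sqrt{c_n}J\oplus T'$. The resulting matrices are block diagonal.

**Upper block.** After normalization it converges to $\begin{pmatrix}\tau&\pm\beta\\ \pm\beta&-2\end{pmatrix}$, where $\beta^2=(\lambda_*-\tau)(\lambda_*+2)$. One eigenvalue is $\lambda_*$ and the other is below $-2$. The top eigenvectors for the two signs have overlap
$$\frac{\tau+2}{2\lambda_*-\tau+2}\ge\rho-\delta .$$

**Lower block.** Put $\Gamma=\mathrm{Id}\pm T'$ and $\Lambda'=\operatorname{diag}(\lambda_2,\dots,\lambda_{p-1})$. The block has the spectrum of $\Gamma^{1/2}\Lambda'\Gamma^{1/2}$.

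Let $Z'$ be an independent $(p-2)\times n$ standard Gaussian matrix. By (F1), $\Lambda'$ and $Z'Z'^\top/n$ have the same normalized limit law, with connected support and no outliers. Their ordered eigenvalues therefore differ uniformly by $o_P(\sqrt{c_n})$. By the independence and invariance of $T'$, it suffices to bound $\|\Gamma^{1/2}Z'\|^2/n$.

Condition on $\Gamma$ and take $a>\|\Gamma\|$. For independent standard Gaussian vectors $g\in\mathbb R^{p-2}$ and $g'\in\mathbb R^n$, the Sudakov–Fernique inequality gives
$$E\|\Gamma^{1/2}Z'\|\le E\max_{|v|=1}\big\{\langle g,\Gamma^{1/2}v\rangle+|g'|\,|\Gamma^{1/2}v|\big\}.$$
Since $|(a-\Gamma)^{1/2}v|^2+|\Gamma^{1/2}v|^2=a$, Cauchy–Schwarz bounds the maximum by $\sqrt a\,\{g^\top\Gamma(a-\Gamma)^{-1}g+|g'|^2\}^{1/2}$. Jensen's inequality and Gaussian concentration now give
$$\tfrac1n\|\Gamma^{1/2}Z'\|^2\le a\big\{1+\tfrac1n\operatorname{tr}\Gamma(a-\Gamma)^{-1}\big\}+O_P(n^{-1/2}). \tag{5}$$

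Take $w=1/(\sqrt2+\sqrt{c_n})$, $z=1/w+(1-c_n)w$ and $a=1+\sqrt{c_n}z$. Then $z=(3+2\sqrt{2c_n})w\ge3/\sqrt2>2.1$, so $a>\|\Gamma\|$ whp. Direct substitution in (F4) gives
$$a=\sqrt2\,w(1+\sqrt{2c_n})^2,\qquad 1-c_n+a\sqrt{c_n}\,g_{c_n}(z)=\frac1{\sqrt2\,w}.$$
By Lemma 3(b), the braces in (5) equal the second expression up to $o_P(\sqrt{c_n})$. Also $n^{-1/2}=o(\sqrt{c_n})$. Hence the right side of (5) is $(1+\sqrt{2c_n})^2+o_P(\sqrt{c_n})$, and the normalized lower block has top eigenvalue at most $b+o_P(1)$.

**Conclusion.** The top eigenvalue of each normalized block-diagonal matrix has a gap of at least $\delta-o_P(1)$. Restoring $T_\sigma$ is a perturbation of norm at most $C\zeta$. Apply the Davis–Kahan inequality. ∎

The last lemma supplies the exponential accuracy. Applying Gaussian comparison to nearly orthogonal configurations is an idea from work on the perceptron (Talagrand, 1999). Here we iterate it while controlling a second functional.

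**Lemma 5.** There is an absolute constant $q>0$ with the following property. Fix an integer $L\ge1$, and let $G$ be $d\times n$ standard Gaussian. Let $F_1,\dots,F_N\in\mathbb R^{n\times2}$ have orthonormal columns, with $N\ge e^{3Ld}$ and $\|F_i^\top F_j\|\le q$ for $i\ne j$. Let $f_i$ be a 1-Lipschitz function of $G(\mathrm{Id}-F_iF_i^\top)$. With probability tending to one as $d\to\infty$, uniformly in these choices, some $i$ satisfies
$$\|GF_i\|_F\le8(3/4)^{L/2}\sqrt d,\qquad f_i\le Ef_i+0.01\sqrt d .$$

*Proof.* Take $q=2000^{-2}$. Write $G=\sum_{\ell=0}^Lw_\ell G_\ell$ with independent standard Gaussian $G_\ell$, where $w_\ell=\frac12(3/4)^{\ell/2}$ for $\ell<L$ and $w_L=(3/4)^{L/2}$. Then $\sum w_\ell^2=1$ and $\sum w_\ell\le5$. Define
$$H_\ell(i)=\sum_{k<\ell}w_kG_kF_i,\qquad
\Delta_\ell(i)=E[f_i\mid G_0,\dots,G_\ell]-E[f_i\mid G_0,\dots,G_{\ell-1}].$$
Put $K=\lceil e^{2d}\rceil$ and $r=3.6\sqrt d$. We start with $(2K)^L\le N$ indices and eliminate them in $L$ rounds.

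**One round.** In round $\ell<L$, condition on $G_0,\dots,G_{\ell-1}$ and divide the remaining indices into blocks of size $K$. Let
$$\xi_i=-\big\langle G_\ell F_i,\ H_\ell(i)/\|H_\ell(i)\|_F\big\rangle,$$
using any matrix of unit norm when $H_\ell(i)=0$. Call $i$ a *winner* if
$$\xi_i\ge2(1-q)\sqrt d,\qquad\|G_\ell F_i\|_F\le r,\qquad\Delta_\ell(i)\le4w_\ell\sqrt{qd}.$$
A block contains a winner with probability $1-o(1)$, for three reasons.

- The $\xi_i$ are standard normal with correlations at most $q$. By Slepian's inequality, their maximum is at least $(2\sqrt{1-q}-o_P(1))\sqrt d$. So whp some index meets the first condition.
- Some index violates the second condition with probability at most $Ke^{-(3.6-\sqrt2)^2d/2}\to0$.
- The variable $\Delta_\ell(i)$ is a centered $w_\ell$-Lipschitz function of $G_\ell(\mathrm{Id}-F_iF_i^\top)$, so it is independent of $\xi_i$. Some index meets the first condition and violates the third with probability at most $Ke^{-2(1-q)^2d-8qd}\to0$.

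By Markov's inequality, whp at least half of the blocks contain a winner. Keep $(2K)^{L-\ell-1}$ winners.

**Contraction.** We claim that every index entering round $\ell$ has $\|H_\ell(i)\|_F\le r(3/4)^{\ell/2}=2w_\ell r$. This holds for $\ell=0$. For a winner, put $x=\|H_\ell(i)\|_F\in[0,2w_\ell r]$. Since $\xi_i\ge r/2$,
$$\|H_{\ell+1}(i)\|_F^2\le x^2-w_\ell rx+w_\ell^2r^2\le3w_\ell^2r^2=r^2(3/4)^{\ell+1},$$
which proves the claim.

The final winner $i$ is independent of $G_L$. Hence whp $\|G_LF_i\|_F\le r$ and $\Delta_L(i)\le4w_L\sqrt{qd}$. It follows that $\|GF_i\|_F\le2r(3/4)^{L/2}$ and $f_i-Ef_i\le20\sqrt{qd}=0.01\sqrt d$. ∎

### A.3 Proof of Theorem 1

If $\tau\ge b$, then $\rho=1$ and there is nothing to prove. Otherwise apply (2) to $v_j^\pm$. By (F1), $\tilde\mu\to(\tau-2)/2$ and $R/\sqrt{c_n}\to(\tau+2)/2$. By Lemma 1, the normalized value of $\bar\lambda$ is at least $b-o_P(1)$, uniformly in $\sigma$ and $j\le j_n$. Hence $R/(\bar\lambda-\mu)\le\rho+o_P(1)$. ∎

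### A.4 Proof of Theorem 2

With $m=\lfloor e^n\rfloor$, every split is drawn whp. It therefore suffices to treat $M_m$.

For the lower bound, fix $L\ge1$, put $\delta=(3/4)^{L/4}$, and define $t$ by (4). Note that $t\le C$ uniformly in $L$. Represent $Y$ by its first two rows $y$ and its remaining rows $OY'$, where
$$y=(gg^\top)^{-1/2}g,\qquad\Pi=\mathrm{Id}-y^\top y,\qquad Y'=(G\Pi G^\top)^{-1/2}G\Pi .$$
Here $g$ and $G$ are standard Gaussian of sizes $2\times n$ and $(p-2)\times n$, and $O$ is Haar orthogonal. The objects $g,G,O,\Lambda$ and the random splits are mutually independent.

**Step 1: The leading block.** Put $T^0_\sigma=yD_\sigma y^\top$. Call $\sigma$ *admissible* if $\|T_\sigma^0-t\sqrt{c_n}J\|\le\delta^2\sqrt{c_n}$.

A uniform split is a uniform pairing with fair orientations. Given $g$, let $\mathbb Q$ be the law obtained by instead orienting the pairs toward $t\sqrt{c_n}J$. Its relative entropy with respect to the uniform law is at most $h\max\bar\omega_i^2\le Cp$. Lemma 2 with $d=2$ shows that whp $\mathbb Q(\text{admissible})\ge1/2$. The inequality $\mathbb Q(\mathcal A)\log(1/P(\mathcal A))\le\mathrm{KL}(\mathbb Q\|P)+\log2$ then gives, whp,
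$$P(\text{admissible}\mid g)\ge e^{-C_1p},$$
where $C_1$ does not depend on $L$. Among $m'=\lceil e^{(C_1+3L+1)p}\rceil$ uniform splits, whp at least $e^{3Lp}$ are therefore admissible.

**Step 2: Near orthogonality.** For admissible $\sigma$, the matrix
$$F_\sigma=\Pi D_\sigma y^\top\{\mathrm{Id}-(T_\sigma^0)^2\}^{-1/2}$$
has orthonormal columns. For independent uniform splits $\sigma,\sigma'$, Hoeffding's bound for $\langle\sigma,\sigma'\rangle$ and (F3) give
$$P(\|yD_\sigma D_{\sigma'}y^\top\|>q/2)\le Ce^{-\kappa n}.$$
So there is an absolute $\kappa_1\in(0,1)$ such that, if $\log m'\le\kappa_1n$, whp this event occurs for no pair among the $m'$ splits. For admissible pairs,
$$yD_\sigma\Pi D_{\sigma'}y^\top=yD_\sigma D_{\sigma'}y^\top-T_\sigma^0T_{\sigma'}^0,\qquad\|T^0_\sigma\|\le C\sqrt{c_n}.$$
Thus $\|F_\sigma^\top F_{\sigma'}\|\le q$ when $c_0$ is small.

Assume from now on that
$$C_1+3L+1<\kappa_1\alpha. \tag{6}$$
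Since $\alpha\le1/c$, this ensures that eventually $m'\le m$ and $\log m'\le\kappa_1n$.

**Step 3: The remaining blocks.** The columns of $y^\top$ and $D_\sigma y^\top$ span a $D_\sigma$-invariant space. The projection $\Pi_\sigma=\Pi-F_\sigma F_\sigma^\top$ onto its complement therefore commutes with $D_\sigma$. Let $f_\sigma$ be the Frobenius distance from $G\Pi_\sigma$ to the set
$$\{B:\ \|B\|\le2\sqrt n,\ \|BD_\sigma B^\top\|\le2.01\sqrt{np}\}.$$
This is a 1-Lipschitz function of $G(\mathrm{Id}-F_\sigma F_\sigma^\top)$.

Condition on $g$ and the splits. The projection $\mathrm{Id}-\Pi_\sigma$ has rank four, so $\|G(\mathrm{Id}-\Pi_\sigma)\|^2\le Cp$ whp. With Lemma 3(a) and (F2), this gives $P(f_\sigma=0)\ge1/2$. Gaussian concentration then gives $Ef_\sigma\le2$.

By Lemma 5, whp one of the admissible splits satisfies
$$\|GF_\sigma\|_F\le8\delta^2\sqrt p,\qquad f_\sigma\le2+0.01\sqrt p.$$
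Choose the first such split, or $\sigma_1$ if there is none. The choice does not involve $O$ or $\Lambda$. Hence $T'_\sigma$ is orthogonally invariant and independent of $\Lambda$. For the chosen split, whp,
$$\|G\Pi D_\sigma\Pi G^\top\|\le2.01\sqrt{np}+4\sqrt n f_\sigma+f_\sigma^2+\|GF_\sigma\|^2\le2.06\sqrt{np}+64p .$$
By (F2), $G\Pi G^\top\succeq(\sqrt n-2\sqrt p)^2\,\mathrm{Id}$ whp. Thus $\|T_\sigma'\|\le2.1\sqrt{c_n}$ for small $c_0$.

The off-diagonal block of $T_\sigma$ is
$$O(G\Pi G^\top)^{-1/2}\,GF_\sigma\,\{\mathrm{Id}-(T_\sigma^0)^2\}^{1/2}, \tag{7}$$
which has norm at most $C\delta^2\sqrt{c_n}$. Lemma 4 with $\zeta=C\delta^2$ gives $M_m\ge\rho-C(3/4)^{L/4}-o_P(1)$.

Take the largest $L$ satisfying (6), or let $L\to\infty$ if $\alpha=\infty$. If no $L\ge1$ satisfies (6), the claimed lower bound is trivial for large $C$.

**Step 4: Near equality forces a small singular value.** We turn to the upper bound. By Theorem 1 we may assume $\alpha<\infty$. Work in the basis (3), where whp the entries of $\Lambda$ lie in $[1/2,2]$.

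Let $P_0$ project onto the coordinates of the $\lfloor p/8\rfloor$ largest and $\lfloor p/8\rfloor$ smallest eigenvalues, and put $P_1=\mathrm{Id}-P_0$. By (F1), $\|(\Lambda-\mu)P_1\|\le(1-\kappa)R$ whp.

Let $\lambda_0$ be the minimum over all splits of the average of the two top eigenvalues, and put $\rho_n=R/(\lambda_0-\mu)$. Convexity gives $\lambda_0\ge\lambda_1(S)$. With Lemma 1, this shows that $\rho_n\le\rho+o_P(1)$.

Consider a split with $I_1(\sigma)=(1-\eta)\rho_n$, and write $T=T_\sigma$. By (2), $\eta\ge0$ and $|(\Lambda-\mu)v^+|\ge(1-\eta)R$. Hence $|P_1v^+|^2\le2\eta/\kappa$. By (3), the vector $x=\Lambda^{1/2}v^+$ satisfies
$$Tx=(\lambda^+\Lambda^{-1}-\mathrm{Id})x .$$
Since $|\lambda^+-\lambda_1(S)|\le2\|T\|$, the diagonal matrix on the right has norm at most $C(\|T\|+\sqrt{c_n})$. Therefore
$$|P_1TP_0x|\le|P_1Tx|+\|T\|\,|P_1x|\le C\sqrt\eta\,(\|T\|+\sqrt{c_n}).$$
If $\eta\le\kappa/4$, then $|P_0x|\ge1/2$. In that case the rectangular block $P_1TP_0$ satisfies
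$$s_{\min}(P_1TP_0)\le C\sqrt\eta\,(\|T\|+\sqrt{c_n}). \tag{8}$$

**Step 5: That singular value is not too small.** Whp, the following three bounds hold for all $m$ splits.

- We have $\|T_\sigma\|\le C\sqrt{(1+\alpha)c_n}$. To see this, write $Y=(G_*G_*^\top)^{-1/2}G_*$ with $G_*$ standard Gaussian, and use (F3) with $x=p+\log m$.
- We have $\|T_\sigma\|\le1-\kappa$. By (F2) and a union bound over at most $2^n$ halves, every half of $G_*$ has smallest singular value at least $\kappa\sqrt n$. Since $\|G_*\|\le2\sqrt n$, both $\mathrm{Id}\pm T_\sigma$ are bounded below by a positive constant.
- We have $s_{\min}(P_1T_\sigma P_0)\ge\kappa e^{-2\alpha}\sqrt{c_n}$. Use (7) with $y$ now denoting the rows of $Y$ selected by $P_0$. Given $y$, the factor $GF_\sigma$ is standard Gaussian, with at least $3p/4$ rows and at most $p/4$ columns. By (F2), its smallest singular value is below $\varepsilon\sqrt p$ for some drawn split with probability at most $m(C\varepsilon)^{p/2}$. Take $\varepsilon=e^{-2\alpha}/(2C)$. The outer factors in (7) are controlled by $\|G\|\le2\sqrt n$ and the preceding bound.

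Together with (8), these give $\eta\ge\kappa e^{-4\alpha}/(1+\alpha)\ge\kappa e^{-5\alpha}$ for every drawn split. Since $\rho\ge1/2$ for small $c_0$, the upper bound follows. ∎

### A.5 Proof of Theorem 3

**Part (a).** The limit of $M$ is Theorem 2 with $\alpha=\infty$.

In Algorithm 1, the matrix $G_*=V^{1/2}Y$ is standard Gaussian and independent of $\Lambda$. By (F3), $\|E\|=O_P(\sqrt{c_n})$. The matrix $B$ has rank at most four, so $\|B\|_*=O_P(c_n^{1/6})$. It is also independent of the last $k$ pairs. Lemma 2 gives
$$n^{-1}G_*D_\sigma G_*^\top=(t\sqrt{c_n}J\oplus E')+O_P(c_n^{2/3})$$
in operator norm.

Let $\sigma_0$ be the split with all $\omega_i=1$. By (F3), $E=n^{-1}G_*D_{\sigma_0}G_*^\top+O_P(c_n^{2/3})$. Since $V/n=\mathrm{Id}+O_P(\sqrt{c_n})$, we obtain
$$T_\sigma=(t\sqrt{c_n}J\oplus T'_{\sigma_0})+o_P(\sqrt{c_n}).$$
Lemma 3(a) gives $\|T'_{\sigma_0}\|\le2.1\sqrt{c_n}$ whp. Apply Lemma 4 with $\sigma'=\sigma_0$ and let $\zeta\downarrow0$.

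**Part (b).** Fix $t>0$, form the $A_i$ from $G_*$ as above, and put $B=t\sqrt{c_n}J\oplus0$. By Lemma 2, $n^{-1}\sum\bar\omega_iA_i=B+O_P(c_n)$.

We round $\bar\omega$ by the linear-algebra device of Beck and Fiala (1981). Let $x$ be a vertex of the polytope
$$\Big\{x\in[-1,1]^h:\ \sum x_iA_i=\sum\bar\omega_iA_i\Big\}.$$
At most $p^2$ coordinates of $x$ are fractional. Replace them by independent signs with the same means, and call the result $\omega$.

For $g\in\mathbb R^n$, let $\chi(g)$ be the largest $\ell^4$ norm of $2p^2$ of its coordinates. Let $\mathcal N$ be a $1/4$-net of the unit sphere with at most $9^p$ points. Hoeffding's inequality gives, whp,
$$\Big\|\sum(\omega_i-x_i)A_i\Big\|\le C\sqrt p\,\max_{v\in\mathcal N}\chi(G_*^\top v)^2 .$$
The function $\chi$ is 1-Lipschitz. For standard Gaussian $g$, Hölder's inequality gives $E\chi(g)\le(2p^2)^{1/8}(105n)^{1/8}$. Hence whp
$$\max_{v\in\mathcal N}\chi(G_*^\top v)\le C(p^2n)^{1/8}+C\sqrt p=o(n^{1/4}).$$

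The rounding error is thus $o_P(\sqrt{np})$, and the resulting split has $T_\sigma=B+o_P(\sqrt{c_n})$. Up to $o_P(1)$, the normalized matrices (3) have upper block $\begin{pmatrix}2&\pm t\\ \pm t&-2\end{pmatrix}$ and a lower block of norm at most $2$. The top eigenvalue $\sqrt{4+t^2}$ is isolated, so $I_1(\sigma)\to2/\sqrt{4+t^2}$. Let $t\downarrow0$. ∎

### A.6 Proof of Theorem 4

By rotation invariance, take $u=e_1$. Let $K_d$ be the $d\times d$ symmetric tridiagonal matrix with diagonal $(\nu,0,\dots,0)$ and positive off-diagonal entries $\eta_1,\dots,\eta_{d-1}$. Its elimination pivots are $\gamma_1=\nu$ and $\gamma_{i+1}=-\eta_i^2/\gamma_i$. They are nonzero and alternate in sign. Hence $K_d$ is invertible and has $\lceil d/2\rceil$ positive eigenvalues. All its eigenvalues are simple, since the off-diagonal entries are nonzero.

In particular, $K_d\oplus0$ has simple spectrum. The eigenvectors of $K_{d+1}$ therefore converge to those of $K_d\oplus0$ as $\eta_d\downarrow0$. Choosing $\eta_1,\eta_2,\dots$ successively small, we can make every eigenvector of $K_{2k-1}$ as close as we wish to a coordinate vector, up to sign.

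Let $N$ be the off-diagonal part of $K_{2k-1}$, padded with zeros to size $p$, and let $\Xi=\operatorname{diag}(1,-1,1,\dots)$. Then
$$\Sigma+N=\mathrm{Id}+(K_{2k-1}\oplus0),\qquad\Sigma-N=\Xi(\Sigma+N)\Xi .$$
The top $k$ eigenvalues of these matrices are simple, with gaps that do not depend on $p$. Their $j$th eigenvectors are $v_j$ and $\Xi v_j$. Choose the $\eta_i$ so that $|\langle v_j,\Xi v_j\rangle|\ge1-\varepsilon/2$ for all $j\le k$, and $\|N\|_*\le1/2$.

Orient the pairs of columns of $Z$ toward $\Sigma^{-1/2}N\Sigma^{-1/2}$. By Lemma 2 and (F2), whp,
$$\|S_\sigma^\pm-(\Sigma\pm N)\|\le C(1+\nu)\sqrt{c_n}$$
with an absolute constant $C$. For small $c_1$, the Davis–Kahan inequality completes the proof. ∎
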